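\documentclass[10pt]{article}

\usepackage{geometry}
\usepackage{enumerate}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\operatorname{prob}}
\newcommand{\eps}{\varepsilon}

\title{Analysis of winner-copying in winners-take-all pools\\ of fixed and random size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a winners-take-all pool, agents pick among finitely many options, the options are ranked at random, and the best-ranked pick wins. We study the process in which each generation of an infinite population copies the winners of the previous one, also known as iterated best-of-$N$ selection. Let $G$ be the generating function of the pool size $N\geq1$, which has a finite third moment and is not identically $1$. When pools may include non-adapting outsiders with options of their own, we prove that the process converges in every pool and from every fully mixed start if and only if $G'$ is log-convex. The limit is then a symmetric equilibrium. Poisson sizes, conditioned to be positive, lie on the boundary of this condition and satisfy it. In contrast, for every fixed size $n\geq2$ there is a pool without outsiders in which the process diverges from almost every start. For $n\geq3$ and no outsiders, this is repaired if a fraction $\eps<1$ of the agents keep their picks. The exact threshold for local convergence in all such pools is $\eps=\frac1{n-1}$, and convergence is global for $\eps\geq\frac1{n-1}+\frac1n$.
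\end{abstract}

\section{Introduction}

When a \textbf{winners-take-all} contest is repeated, the simplest plan available to a participant is to do what the winners did. Consider the following situation:

\begin{quote}
Every week, the members of a large club split into groups of $n$. Each member picks a team, and the pot of each group goes to the member whose team does best. The following week, each member looks up a random winning ticket and copies it.
\end{quote}

\noindent Each group plays the winners-take-all pool of Molina \cite{molina}, in which the options are ranked by an arbitrary random ordered partition. Molina studies its symmetric equilibria for two options, and for two agents with independent Poisson scores. For larger cases he uses a general-purpose solver, which handles only small instances and cannot be restricted to symmetric equilibria. He also proposes looking into behavioral models of the participants. This leads to our question: does a population that \textbf{copies the winners} find the equilibrium by itself?

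For $n=2$ it is known that it need not, since the population can chase a rock--paper--scissors cycle \cite{akin}. With three or more agents there is pressure to diversify, and in the absence of ties the equilibrium is unique. One might expect the cycles to disappear. We show that they remain possible for every $n$. However, they do disappear after a small change in the rules:

\begin{quote}
The members walk into the groups independently of each other, so that the size of each group is a Poisson random variable.
\end{quote}

\noindent The process now converges to an equilibrium, whatever the mean of the Poisson variable, the number of options, and the correlations and ties between them.

Both facts come from one criterion. Let $\psi$ be the derivative of the generating function of the pool size. Under the assumptions of Section \ref{sec:model}, we prove the following:

\begin{enumerate}
\item Allow the pools to contain outsiders, who never adapt and who may use options that are not open to the copying agents. Then the process converges in every pool and from every fully mixed start if and only if $\psi$ is log-convex (Theorem \ref{thm:main}).

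\item Without outsiders, the process can still diverge from almost every start whenever $\log\psi$ is concave and not affine. This covers every fixed size $n\geq2$ (Theorem \ref{thm:closed}).

\item For a fixed size $n\geq3$ and no outsiders, let a fraction $\eps<1$ of the agents keep their picks in each round. The threshold for local convergence in all pools is $\eps=1/(n-1)$, and less than twice this amount gives global convergence (Theorem \ref{thm:inertia}). We do not determine the exact global threshold in this case.

\item When $\psi$ is log-convex there are explicit rates, which depend on neither the pool size nor the law of the ranking. They apply to the time average, and also to the last iterate if fresh picks are mixed in (Theorems \ref{thm:average} and \ref{thm:fresh}).
\end{enumerate}

Earlier work has looked into several related aspects of the problem:

\begin{enumerate}[(a)]
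\item The equilibria themselves. Their behavior for large $n$ is described in \cite{nunez,frongillo}. In social choice they appear as stable lotteries \cite{cheng,charikar}, recently also with a random number of draws or a general weight function \cite{shah,gstable}. The convexity of the payoffs, which we use as well, lies behind the minimax formulations in that literature.

\item Learning the equilibrium of the two-player game from comparisons. This is done by urn processes, which change one ball at a time, in \cite{laslier,brandl}.

\item Retraining a generative model on the best of $n$ of its own samples, which is the same process as ours with the random ranking supplied by a random user. When all users share a reward function and no fresh data is added, the process concentrates on its maximizers \cite{ferbach,wind}.

\item Learning in the $n$-player game with arbitrary rankings. This is the closest work to ours. Cai and Zheng \cite{caizheng} show that symmetric equilibria give an optimal guarantee for serving users with conflicting preferences. They prove guarantees for self-play, and obtain last-iterate convergence through a two-player convex--concave reformulation. Our subject is the plain selection step, applied to a single distribution.
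\end{enumerate}

Relative entropy is a classical Lyapunov function for continuous-time imitation dynamics \cite{hofbauer}. The way we use it in discrete time follows the convergence proof for Cover's portfolio algorithm \cite{cover,csiszar}. Games with a Poisson number of players are due to Myerson \cite{myerson}.

Section \ref{sec:model} defines the process. Section \ref{sec:analysis} proves the convergence and divergence results, and Section \ref{sec:rates} turns to rates and computation.

\section{Rigorous model definition}
\label{sec:model}

Throughout, the \textbf{pool size} $N$ is a positive integer random variable with $\E N^3<\infty$ and $\prob(N\geq2)>0$. We write
\[
G(x)=\E\,x^N,\qquad \psi(x)=G'(x)=\E\,Nx^{N-1}.
\]
The function $\psi$ is strictly increasing, convex and $C^2$ on $[0,1]$, and it is analytic on $(0,1)$. It is strictly convex if $\prob(N\geq3)>0$. We call it \textbf{log-convex} if $\psi'^2\leq\psi\psi''$ on $(0,1)$. In that case $\log\psi$ is bounded below, so $\psi(0)>0$.

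\begin{definition}
A \textbf{pool} consists of a finite set $O$ of options, a subset $A=\{1,\ldots,m\}$, a random ordered partition $X$ of $O$, a number $\alpha\in(0,1]$, and a distribution $\nu$ on $O$. Given a distribution $p$ on $A$, called a strategy, it is played as follows, with all draws independent:
\begin{enumerate}
\item $N$ agents enter. Each is a \textbf{learner} with probability $\alpha$, and then picks an option from $p$. Otherwise the agent is an \textbf{outsider}, and picks from $\nu$.
\item $X$ is drawn. A fixed prize goes to a uniformly random agent among those whose pick lies in the best class that contains a pick.
\end{enumerate}
The pool is \textbf{closed} if $\alpha=1$, and \textbf{strict} if all classes of $X$ are always singletons.
\end{definition}

For $N=n$ and a prize of $n$, closed pools are the games of \cite{molina}, with the same expected payoffs once the unit stake is subtracted.

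Let $\rho=\alpha p+(1-\alpha)\nu$. We can break ties by giving the agents independent uniform labels in $[0,1]$. Given $X$, an agent with pick $j$ and label $U$ then beats any one opponent with probability
\[
Z_j(p)=\rho(\text{options ranked strictly below }j)+U\rho(\text{class of }j).
\]
This is an affine function of $p$. With expectations over $X$ and $U$, define
\[
u_j(p)=\E\,\psi(Z_j(p)),\qquad V(p)=\sum_{j\in A}p_ju_j(p),\qquad f_j(p)=\frac{u_j(p)}{V(p)}.
\]
Note that $u_j(p)>0$ when $p_j>0$, so $V$ is positive. The winning pick is $j$ with probability $\rho_j\E\,NZ_j^{N-1}=\rho_ju_j$. These probabilities add up to $1$, which gives
\begin{equation}\label{eq:V}
\alpha V(p)=1-(1-\alpha)\sum_{j\in O}\nu_ju_j(p).
\end{equation}
Each $u_j$ is convex, and therefore $V$ is concave. In closed pools, $V=1$.

A participant who picks $j$ wins with probability $u_j(p)/\E N$, taking into account that participants see a size-biased pool. We therefore say that $q$ is a (symmetric) \textbf{equilibrium} if $f_j(q)\leq1$ for all $j\in A$. It then has $f_j(q)=1$ whenever $q_j>0$. An equilibrium exists by the fixed-point argument of Nash \cite{nash}.

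\begin{definition}
The \textbf{copying process} is $p^{t+1}=S(p^t)$, where $S(p)_j=p_jf_j(p)$. That is, $S(p)$ is the law of the winning pick, given that the winner is a learner.
\end{definition}

We say that the process \textbf{diverges} if $p^t$ has no limit. A strategy is \textbf{fully mixed} if all its coordinates are positive, a property that $S$ preserves. ``Almost every start'' refers to Lebesgue measure on the simplex.

\section{Analytical study}
\label{sec:analysis}

\subsection{Recognizing equilibria}

\begin{lemma}\label{lem:basic}
The following hold in every pool.
\begin{enumerate}[(a)]
\item If the process converges from a fully mixed start, its limit is an equilibrium.
\item Let $q$ be an equilibrium. Suppose that $Z_j(p)-Z_j(q)$ is almost surely constant for each $j$ with $q_j>0$. Then almost surely $p$ and $q$ give the same mass to every class of $X$, and $p$ is an equilibrium.
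\item If $\prob(N\geq3)>0$ and $X$ has no ties with positive probability, the equilibrium is unique.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the limit had $f_j>1$, the positive numbers $p^t_j$ would eventually grow geometrically.

(b) The coefficient of $U$ in $Z_j(p)-Z_j(q)$ must vanish. So $p$ and $q$ give the same mass to each class that meets the support of $q$. These classes carry all the mass of $q$, and hence all the mass of $p$. It follows that $u_j(p)=u_j(q)$ for all $j\in O$. By \eqref{eq:V}, $f(p)=f(q)$.

(c) Let $p,q$ be equilibria. The convex functions $u_j-V$, $j\in A$, are nonpositive at both. The midpoint is then an equilibrium too, so $u_j-V$ vanishes there whenever $q_j>0$. For those $j$ the convexity inequality for $u_j$ is tight. Since $\psi$ is strictly convex, $Z_j(p)=Z_j(q)$ almost surely. Part (b) now gives $p=q$.
\end{proof}

For strategies $p,q$, let $\dot f_j$ be the derivative of $f_j$ at $q$ in the direction $p-q$. Differentiating the identity $\sum_jp_jf_j(p)=1$ gives
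\begin{equation}\label{eq:derivative}
\sum_jq_j\dot f_j=\sum_j(q_j-p_j)f_j(q)=1-\sum_jp_jf_j(q).
\end{equation}
This quantity is nonnegative when $q$ is an equilibrium. We also write
\[
D(q\|p)=\sum_jq_j\log\frac{q_j}{p_j},\qquad \Phi_q(p)=\sum_jq_j\log f_j(p),
\]
so that for fully mixed $p$,
\begin{equation}\label{eq:entropy}
D(q\|S(p))=D(q\|p)-\Phi_q(p).
\end{equation}

\begin{lemma}\label{lem:criterion}
Assume that $\psi(0)>0$. Let $K$ be a closed set of strategies such that, for every $p\in K$ and every equilibrium $q$, we have $\Phi_q(p)\geq0$, with equality only if $p$ is an equilibrium. Then every fully mixed orbit that stays in $K$ converges to an equilibrium.
\end{lemma}

\begin{proof}
Fix an equilibrium $q$. By \eqref{eq:entropy}, $\Phi_q(p^t)\to0$. As $\psi(0)>0$, the function $\Phi_q$ is continuous on the simplex. Any accumulation point $p^*$ of the orbit therefore has $\Phi_q(p^*)=0$, and is an equilibrium. Applying \eqref{eq:entropy} with $q=p^*$, we see that $D(p^*\|p^t)$ is nonincreasing. It tends to $0$ along a subsequence, so it tends to $0$, and $p^t\to p^*$.
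\end{proof}

\subsection{Pools in which copying fails}

We first check that linear instability leads to divergence. The argument is a standard one; see for example \cite{lee}.

\begin{lemma}\label{lem:null}
Assume that $\prob(N\geq3)>0$. Consider a strict pool with a fully mixed equilibrium $q$, at which the derivative $J$ of $S$ along the simplex has an eigenvalue of modulus greater than $1$. Then the process diverges from almost every start.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}, a fully mixed orbit can only converge to $q$.

Split the tangent space into $J$-invariant subspaces $E_+\oplus E_-$, for the eigenvalues of modulus greater than $1$ and at most $1$. There are constants $c_+>c_->1$ and a norm $|d|=\max(|d_+|,|d_-|)$ with $|Jd_+|\geq c_+|d_+|$ and $|Jd_-|\leq c_-|d_-|$. On a small ball around $q$, the nonlinear part of $S$ has Lipschitz constant $\theta<(c_+-c_-)/2$. Suppose that two orbits stay in this ball forever, and that their difference satisfies $|d_+|\geq|d_-|$. This inequality persists, and $|d_+|$ is multiplied by at least $c_+-\theta>1$ in each step. Hence $d=0$. The set of points whose orbits stay in the ball is thus a Lipschitz graph over a subset of $E_-$, and is null.

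Every orbit converging to $q$ enters this set. It remains to show that preimages of null sets under $S$ are null. In a strict pool, $\alpha p_ju_j(p)$ is the expectation of $G(L_j+\alpha p_j)-G(L_j)$, where $L_j$ is the $\rho$-mass below $j$. On the open simplex, each of these affine arguments is constant or lies in $(0,1)$. So $S$ is analytic there. Also, $S$ is continuous and maps each face of the simplex into itself, so it is onto, by a standard consequence of Brouwer's theorem. By Sard's theorem its Jacobian determinant is not identically zero. Being analytic, it is nonzero almost everywhere, and the claim follows.
\end{proof}

The next construction arranges the options along a spiral, which is rotated at random. The function $a$ controls how slowly the spiral turns at each height of the ranking.

\begin{lemma}\label{lem:spiral}
Let $I=[w_0,w_1]\subseteq[0,1]$ have rational endpoints. Suppose that a continuous function $a\geq0$ on $I$ satisfies
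\begin{equation}\label{eq:spiral}
\Big(\int_I\psi'a\Big)^2>\Big(\int_I\psi\Big)\Big(\int_I\psi''a^2\Big).
\end{equation}
Then there is a strict pool in which the process diverges from almost every start. If $I=[0,1]$, the pool can be taken to be closed.
\end{lemma}

\begin{proof}
Suppose first that $N\leq2$ always. Take the closed pool with three options, ranked by a random cyclic shift of $1,2,3$. With indices modulo $3$,
\[
f_j(p)=1+\tfrac13\prob(N=2)\,(p_{j+1}-p_{j-1}).
\]
Since $\sum_jf_j=3$, the only equilibrium is uniform, and the product $p_1p_2p_3$ never increases. So the process diverges from every fully mixed, non-uniform start. From now on we assume that $\prob(N\geq3)>0$.

\medskip\noindent\emph{A coloring of $I$.} Inequality \eqref{eq:spiral} is strict and homogeneous in $a$. By approximating and scaling, we may replace $a$ by a step function with rational breakpoints and positive integer values. We call the intervals between breakpoints \emph{pieces}. Constants in $O(\cdot)$ will depend only on $\psi$, $I$ and $a$.

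Let $r$ be a large multiple of $4$, and put $\zeta=e^{2\pi i/r}$ and $b=\lfloor r/2\pi\rfloor$. Choose a small $\delta>0$ such that the length of each piece is an integer multiple of $ra\delta$, with multiplier greater than $b$. Cut each piece into runs of length $a\delta$. Color them from left to right with $0,1,\ldots,r-1,0,1,\ldots$. Then move the last $b$ runs of color $3r/4$ to the beginning of the piece. Define
\[
\phi(x)=\zeta^{\text{color of }x},\qquad F(x)=\int_{w_0}^x\phi,\qquad h=\frac{r\delta}{2\pi}.
\]
All colors occupy the same length in each piece, so $F$ vanishes at the ends of the pieces. Also, $|F|=O(h)$ everywhere.

Exclude the first $b$ runs and the last $br$ runs of each piece, a set of measure $O(r^2\delta)$. On a remaining run of color $c$, using $\zeta^{3r/4}=-i$, we have
\[
F=a\delta\Big(-ib+\frac{\zeta^c-1}{\zeta-1}+O(1)\Big).
\]
Since $1/(\zeta-1)=-ir/2\pi+O(1)$, this says that $F=-iha\phi+O(h/r)$. Therefore
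\begin{align*}
\int_I\psi'\,\overline{\phi}F&=-ih\Big(\int_I\psi'a+O(r^{-1}+r^2\delta)\Big),\\
\int_I\psi''|F|^2&=h^2\Big(\int_I\psi''a^2+O(r^{-1}+r^2\delta)\Big).
\end{align*}
By \eqref{eq:spiral}, we can fix $r$ and then $\delta$ so that
\begin{equation}\label{eq:gain}
\Big|\int_I\psi'\,\overline{\phi}F\Big|^2>\Big(\int_I\psi\Big)\Big(\int_I\psi''|F|^2\Big).
\end{equation}

\medskip\noindent\emph{The pool.} Let $\alpha=|I|$ and $m=\alpha/\delta$. Cut $I$ into $m$ slots of length $\delta$, each of which has a single color. Give each color to $m/r$ of the options in $A$. To draw $X$, choose $g$ uniformly modulo $r$. For each $c$, place the options of color $c+g$ in the slots of color $c$, in uniformly random order. Slots further to the right rank higher. If $\alpha<1$, the outsiders use two additional options. One is always last and has $\rho$-mass $w_0$, and the other is always first and has $\rho$-mass $1-w_1$.

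The learners always fill the quantiles in $I$, so $V=\alpha^{-1}\int_I\psi$ is constant. Let $q$ be uniform on $A$. Each option lands in a uniformly random slot, so $Z_j(q)$ is uniform on $I$. Hence $q$ is an equilibrium.

\medskip\noindent\emph{An unstable eigenvalue.} Let $v_j=\zeta^{\text{color of }j}$. The vector $v/m$ lies in the complexified tangent space. Moving in this direction changes the $\rho$-mass of the option in the slot at $y$ at rate $\delta\zeta^g\phi(y)$. So when $Z_j(q)=x$, the derivative of $Z_j$ is
\[
\zeta^gF(x)=v_j\overline{\phi(x)}F(x).
\]
It follows that $v$ is an eigenvector of $J$ with eigenvalue $1+\beta$, where
\[
\beta=\frac{\int_I\psi'\,\overline{\phi}F}{\int_I\psi}.
\]
We have $2\operatorname{Re}(\overline{\phi}F)=(|F|^2)'$, and $F$ vanishes at both ends of $I$. Integration by parts gives
\[
|1+\beta|^2-1=|\beta|^2+2\operatorname{Re}\beta=|\beta|^2-\frac{\int_I\psi''|F|^2}{\int_I\psi}.
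\]
This is positive by \eqref{eq:gain}, and Lemma \ref{lem:null} finishes the proof.
\end{proof}

\subsection{Which pool sizes guarantee convergence}

We can now state our main result.

\begin{theorem}\label{thm:main}
If $\psi$ is log-convex, then in every pool the copying process converges to an equilibrium from every fully mixed start. If $\psi$ is not log-convex, then there is a strict pool, possibly with outsiders, in which it diverges from almost every start.
\end{theorem}

\begin{proof}
Suppose that $\psi'^2>\psi\psi''$ at some point of $(0,1)$. Then \eqref{eq:spiral} holds with $a=1$ on a short interval around that point, and Lemma \ref{lem:spiral} applies.

Now let $\psi$ be log-convex. For any strategies $p,q$, log-convexity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
u_j\Big(\frac{p+q}2\Big)\leq\E\sqrt{\psi(Z_j(p))\,\psi(Z_j(q))}\leq\sqrt{u_j(p)\,u_j(q)}.
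\end{equation}
So $\log u_j$ is convex. As $V$ is concave and positive, $-\log V$ is convex too. Hence each $\log f_j$ is convex, and so is $\Phi_q$.

Let $q$ be an equilibrium. Then $\Phi_q(q)=0$. The derivative of $\Phi_q$ at $q$ towards any $p$ is $\sum_jq_j\dot f_j$, which is nonnegative by \eqref{eq:derivative}. Thus $\Phi_q\geq0$ on the whole simplex.

Suppose that $\Phi_q(p)=0$. Then $\Phi_q$ also vanishes at $(p+q)/2$, so both inequalities in \eqref{eq:cs} are tight for each $j$ with $q_j>0$. Since $\log\psi$ is analytic and nonconstant, it is either strictly convex or affine with nonzero slope. In the first case, the first equality gives $Z_j(p)=Z_j(q)$ almost surely. In the second case, the second equality makes $\psi(Z_j(p))/\psi(Z_j(q))$ almost surely constant, and so $Z_j(p)-Z_j(q)$ is almost surely constant. Either way, $p$ is an equilibrium by Lemma \ref{lem:basic}(b). We conclude by Lemma \ref{lem:criterion}, with $K$ the whole simplex.
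\end{proof}

If $N$ is Poisson with rate $\lambda$, conditioned to be positive, then $\psi(x)$ is proportional to $e^{\lambda x}$. These are exactly the sizes for which $\log\psi$ is affine. Mixtures of log-convex functions are log-convex, so we obtain the following corollary:

\begin{corollary}
Let $N$ be Poisson or negative binomial (for example, geometric), conditioned to be positive. Then in every pool the copying process converges to an equilibrium from every fully mixed start.
\end{corollary}

On the other side of the Poisson case, the counterexamples need no outsiders.

\begin{theorem}\label{thm:closed}
Suppose that $\int_0^1\psi'^2/\psi''>1$, where the integral may be infinite. Then there is a closed strict pool in which the copying process diverges from almost every start. This applies whenever $\log\psi$ is concave and not affine, and in particular to every fixed size $N=n\geq2$.
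\end{theorem}

\begin{proof}
Take $a=\psi'/(\psi''+\theta)$ with $\theta>0$. Then $\int_0^1\psi''a^2\leq\int_0^1\psi'a$. By monotone convergence, the latter integral exceeds $1$ for small $\theta$. Since $\int_0^1\psi=1$, inequality \eqref{eq:spiral} holds with $I=[0,1]$. If $\log\psi$ is concave and not affine, then $\psi'^2/\psi''\geq\psi$, strictly on some interval, so the hypothesis holds.
\end{proof}

Note that this also covers one plus a Poisson variable, for which $\psi(x)=(1+\lambda x)e^{\lambda(x-1)}$. So taking the best of a nonempty Poisson sample is always safe, while taking the best of a Poisson sample and one's own pick is not.

Note also that the closed counterexamples survive logit noise. In the spiral pool, let each option score a large multiple of the index of its slot, plus an independent Gumbel variable. By symmetry the uniform strategy remains an equilibrium, and by continuity it remains unstable. Iterated best-of-$n$ selection with $n\geq3$ can therefore diverge for a finite mixture of Plackett--Luce users.

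\subsection{A fixed number of agents, some of whom stay put}

Fix $n\geq3$ and consider closed pools. Suppose that in each round a fraction $\eps\in[0,1)$ of the population keeps its picks, and the rest copy winners of $n$-agent pools. We call $\eps$ the \textbf{inertia}. This is the copying process in which $N=1$ with probability $\eps$ and $N=n$ otherwise. With $k=n-1$ and $\eta=1-\eps$, we have
\[
\psi(x)=\eps+\eta nx^k.
\]
The equilibria do not depend on $\eps$. They are the symmetric Nash equilibria of the $n$-agent game. Since
\[
\psi\psi''-\psi'^2=\eta nkx^{k-2}\big((k-1)\eps-\eta nx^k\big),
\]
$\psi$ is log-convex exactly when $\eps\geq n/(2n-2)$. This asks more than half of the population to stay put. In closed pools, an inertia of order $1/n$ turns out to be necessary and sufficient.

\begin{theorem}\label{thm:inertia}
Consider closed pools with $n\geq3$ agents and inertia $\eps\in[0,1)$.
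\begin{enumerate}[(a)]
\item If $\eps<\frac1{n-1}$, there is a strict pool in which the process diverges from almost every start.
\item If $\eps>\frac1{n-1}$, then in every pool the process converges to an equilibrium from every fully mixed start that is sufficiently close to an equilibrium.
\item If $\eps\geq\frac1{n-1}+\frac1n$, then in every pool the process converges to an equilibrium from every fully mixed start.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $I=[0,1]$ and $a(x)=x$ in Lemma \ref{lem:spiral}. Then $\int\psi'a=\eta k$ and $\int\psi''a^2=\eta k(k-1)$. So \eqref{eq:spiral} reads $\eta k>k-1$, which is $\eps<1/k$.

For the other two parts we have $\eps>1/k$, and we use the function
\[
\Gamma(s)=\log(\eps+\eta s^k)-\eta k(s-1),\qquad
\Gamma'(s)=\eta k\Big(\frac{s^{k-1}}{\eps+\eta s^k}-1\Big),\qquad s\geq0.
\]
The fraction equals $1$ at $s=1$. It increases until $s^k=(k-1)\eps/\eta>1$, and then decreases to $0$. So there is $s_*>1$ such that $\Gamma'$ is negative on $[0,1)$, positive on $(1,s_*)$, and negative on $(s_*,\infty)$. In particular,
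\begin{equation}\label{eq:gamma}
\Gamma(1)=0,\qquad \Gamma(s)>0\ \text{ for }s\in[0,s_*]\setminus\{1\}.
\end{equation}

Let $q$ be an equilibrium and $p$ any strategy. For $q_j>0$, the variable $Z_j(q)$ is almost surely positive and $\E\,nZ_j(q)^k=1$. Let $\E_j$ be the expectation reweighted by the density $nZ_j(q)^k$, and let $R_j=Z_j(p)/Z_j(q)$. Then $f_j(p)=\eps+\eta\,\E_jR_j^k$ and $\dot f_j=\eta k\,\E_j(R_j-1)$. With sums taken over the support of $q$, equation \eqref{eq:derivative} gives
\begin{equation}\label{eq:mean}
\sum_jq_j\,\E_j(R_j-1)\geq0.
\end{equation}

(b) For all $j\in A$ put $s_j=(\E\,nZ_j(p)^k)^{1/k}$. Let $K$ be the set of $p$ with $s_j\leq s_*$ for all $j$. It is closed, and it contains a neighborhood of every equilibrium. For $q_j>0$ we have $s_j=(\E_jR_j^k)^{1/k}$, and
\[
\Phi_q(p)=\sum_jq_j\Gamma(s_j)+\eta k\sum_jq_j(s_j-\E_jR_j)+\eta k\sum_jq_j\,\E_j(R_j-1).
\]
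For $p\in K$ the three sums are nonnegative, by \eqref{eq:gamma}, Jensen's inequality and \eqref{eq:mean}. If $\Phi_q(p)=0$, then $s_j=1$ and, as $k\geq2$, $R_j$ is almost surely constant. So $R_j=1$, and $p$ is an equilibrium by Lemma \ref{lem:basic}(b).

By Pinsker's inequality, the neighborhood $\{p:D(q\|p)\leq d\}$ of $q$ lies in $K$ for some $d>0$. By \eqref{eq:entropy}, fully mixed orbits that start there never leave it. Lemma \ref{lem:criterion} applies.

(c) By the concavity of the logarithm and \eqref{eq:mean},
\begin{equation}\label{eq:jensen}
\Phi_q(p)\geq\sum_jq_j\,\E_j\log(\eps+\eta R_j^k)\geq\sum_jq_j\,\E_j\Gamma(R_j).
\end{equation}
Fix a value of $X$, and draw $j$ from $q$ and $U$ uniformly. Then $x=Z_j(q)$ is uniform on $(0,1)$, and almost surely it determines both $U$ and the class of $j$. Hence $Z_j(p)=P(x)$ for a nondecreasing function $P:(0,1)\to[0,1]$. The right side of \eqref{eq:jensen} is the average over $X$ of
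\[
H=\int_0^1\Gamma\big(P(x)/x\big)\,nx^k\,dx.
\]
We claim that $H\geq0$, with equality only if $P(x)=x$ almost everywhere. Given this, Lemmas \ref{lem:basic}(b) and \ref{lem:criterion} finish the proof.

The difficulty is that $\Gamma$ is negative for large arguments. However, the monotonicity of $P$ forces large ratios to be accompanied by moderate ones. For $s\geq1$, let
\[
B_s=\{x\in(0,1):P(x)>sx\},\qquad \tau(s)=\int_{B_s}nx^k\,dx.
\]
If $s'\geq s$ and $x\in B_{s'}$, then $y=xs'/s$ satisfies $y<P(x)/s\leq1$ and $P(y)\geq P(x)>sy$. Thus $(s'/s)B_{s'}\subseteq B_s$, which shows that $s^n\tau(s)$ is nonincreasing on $[1,\infty)$.

If $\tau(s_*)=0$, the claim follows from \eqref{eq:gamma}. Otherwise, discard the nonnegative contribution of the set where $P(x)\leq x$. Using the sign change of $\Gamma'$ at $s_*$, we obtain
\[
H\geq\int_1^\infty\Gamma'(s)\tau(s)\,ds\geq s_*^n\,\tau(s_*)\int_1^\infty\Gamma'(s)s^{-n}\,ds.
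\]
These integrals converge absolutely, as $\Gamma'$ is bounded and $\tau(s)\leq s^{-n}$. After the substitution $x=1/s$, the last one equals
\[
\eta k\Big(\int_0^1\frac{x^k}{\eta+\eps x^k}\,dx-\frac1k\Big).
\]
The Cauchy--Schwarz inequality, which is strict here, gives
\[
\int_0^1\frac{x^k}{\eta+\eps x^k}\,dx>\frac{\big(\int_0^1x^k\,dx\big)^2}{\int_0^1x^k(\eta+\eps x^k)\,dx}
=\Big(n-\eps\,\frac{n(n-1)}{2n-1}\Big)^{-1}\geq\frac1k.
\]
The last step is the assumption $\eps\geq\frac{2n-1}{n(n-1)}$. So $H>0$ in this case, and the claim is proved.
\end{proof}

\section{Rates of convergence and computation}
\label{sec:rates}

The convexity of $\log f_j$, established in the proof of Theorem \ref{thm:main}, also gives quantitative statements.

\begin{theorem}\label{thm:average}
Let $\psi$ be log-convex. In any pool, let $p^0$ be fully mixed and put $\bar p=\frac1T\sum_{t<T}p^t$. Then
\[
f_j(\bar p)\leq(p^0_j)^{-1/T}\qquad\text{for all }j\in A.
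\]
In particular, if $p^0$ is uniform, no deviation from $\bar p$ multiplies a learner's chance of winning by more than $m^{1/T}$.
\end{theorem}

\begin{proof}
By convexity and the definition of the process,
\[
T\log f_j(\bar p)\leq\sum_{t<T}\log f_j(p^t)=\log\frac{p^T_j}{p^0_j}\leq\log\frac1{p^0_j}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:compute}
Consider a closed pool with $n\geq3$ agents, unit stakes and $m$ options. Run the process with inertia $3/4$ from the uniform strategy, for $T\geq\log m$ rounds. If all agents use $\bar p$, none of them can gain more than $8(\log m)/T$ in expectation by deviating.
\end{corollary}

\begin{proof}
We have $3/4\geq n/(2n-2)$, so $\psi$ is log-convex. Using $\bar p$ has net payoff $0$. Picking $j$ has net payoff $\E\,nZ_j(\bar p)^{n-1}-1=4(f_j(\bar p)-1)\leq4(m^{1/T}-1)$, and $e^x-1\leq2x$ on $[0,1]$.
\end{proof}

Note that the number of rounds does not depend on the number of agents. In the Poisson-picking pools of \cite{molina}, the options are ranked by independent Poisson scores $Y_1,\ldots,Y_m$, and a round needs no payoff table. Given $Y_j$ and $U$, the variable $Z_j$ is a sum of $m$ independent terms. Its $(n-1)$st moment comes from multiplying their moment generating series, truncated at degree $n-1$. For positive rates, Lemma \ref{lem:basic}(c) and Theorem \ref{thm:main} show that the iterates in Corollary \ref{cor:compute} converge to the unique symmetric equilibrium.

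Finally, suppose that in each round a fraction $\gamma$ of the population is replaced by newcomers, who pick from a fixed distribution $\pi$. For a generative model, this corresponds to mixing in fresh data. Any positive $\gamma$ then gives a geometric rate for the last iterate.

\begin{theorem}\label{thm:fresh}
Let $\psi$ be log-convex, let $\gamma\in(0,1)$, and let $\pi$ be fully mixed. In any pool, the process $p^{t+1}=(1-\gamma)S(p^t)+\gamma\pi$ has a unique fixed point $q$. It satisfies $f_j(q)\leq1/(1-\gamma)$ for all $j\in A$, and from every fully mixed start,
\[
D(q\|p^t)\leq\big(1-\gamma\min_j\pi_j\big)^t\,D(q\|p^0).
\]
\end{theorem}

\begin{proof}
For fully mixed $p$ and $q$, convexity gives $\log f_j(q)-\log f_j(p)\leq-\dot f_j/f_j(q)$. Together with \eqref{eq:derivative}, this yields
\begin{align*}
D(S(q)\|S(p))&\leq\sum_jq_jf_j(q)\log\frac{q_j}{p_j}-\sum_jq_j\dot f_j\\
&=\sum_jf_j(q)\Big(q_j\log\frac{q_j}{p_j}-q_j+p_j\Big)\leq\big(\max_jf_j(q)\big)\,D(q\|p).
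\end{align*}
The last step holds because the terms in parentheses are nonnegative and add up to $D(q\|p)$.

A fixed point $q$ exists by Brouwer's theorem, and every fixed point is fully mixed. It satisfies $(1-\gamma)f_j(q)=1-\gamma\pi_j/q_j\leq1-\gamma\pi_j$. By the joint convexity of relative entropy,
\[
D(q\|p^{t+1})\leq(1-\gamma)D(S(q)\|S(p^t))\leq\big(1-\gamma\min_j\pi_j\big)D(q\|p^t).
\]
This gives both the rate and uniqueness.
\end{proof}

\section{Discussion}

Whether copying the winners is guaranteed to find the equilibrium depends on the shape of the distribution of the pool size. No fixed size is large enough, while a Poisson size works for every mean. In the language of generative models, exact iterated best-of-$n$ selection by users with conflicting preferences can fail to settle. It converges if the number of candidates is Poisson conditioned to be positive, or if $n\geq3$ and a fraction $\frac1{n-1}+\frac1n$ of the previous distribution is kept.

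Some questions remain open for closed pools. There, log-convexity is sufficient but not necessary, as Theorem \ref{thm:inertia} shows. For $n$ agents, the threshold for global convergence lies between $\frac1{n-1}$ and $\frac1{n-1}+\frac1n$, and we do not know whether it equals the local threshold. We have also not described the divergent orbits, or bounded how far from equilibrium they go.

The spiral pools rely on strong correlations between the options. It would be of interest to know whether copying without inertia can diverge when the scores are independent, as in the Poisson-picking game. One could also study finite populations, in which sampling noise can remove an option altogether.

\end{document}
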